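# What One Bit Buys: Exact Convergence Exponents of One-Bit Federated Fine-tuning without an Error Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

*FeedSign* (Cai, Chen and Zhu, 2025) fine-tunes a model by broadcasting one voted sign per step. Its convergence theorem assumes an $L$-smooth loss with effective rank $r$ and Polyak–Łojasiewicz (PL) constant $\delta$, and a vote that is reversed with probability at most $p$. The guarantee stops at an error floor of order $Lr/(\delta(1-2p))$, whatever the learning rate. We remove this floor and determine the optimal rate, including its leading constant as $r\to\infty$. With a geometric step size, *FeedSign* contracts the loss gap with exponent $\frac2\pi(1-2p)^2\frac{\delta}{Lr}$ per step. No method that votes on fresh random directions does better, however it uses the past votes. Over all one-bit protocols, the optimal exponent is $2c_p\frac{\delta}{Lr}$, where $c_p$ is the capacity in nats of the binary symmetric channel. A coded tournament among seeds attains it. With a reliable broadcast, $(1+o(1))\frac{Lr}{2\delta}\log_2\frac{\Delta}{\epsilon}$ bits are therefore necessary and sufficient to reduce the gap from $\Delta$ to $\epsilon$.

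## 1. Introduction

Federated fine-tuning of large models is limited by the bandwidth and memory of the clients. Zeroth-order (ZO) methods with shared random seeds relieve both limits. Every device can regenerate a random direction $z$, so only the slope of the loss along $z$ has to be transmitted. *FeedSign* (Cai et al., 2025) shortens this message to one bit. The clients vote on the sign of the slope, and the parameter server (PS) broadcasts the majority.

The main theorem of that work (Theorem 3.11) contracts the expected loss gap by a factor $1-A$ per step, down to a floor $\tilde C$, where

$$
A=2\sqrt{2/\pi}\,\delta\eta^2(1-2p),\qquad \tilde C=\frac{Lr}{4\sqrt{2/\pi}\,\delta(1-2p)} .
$$

The learning rate $\eta$ cancels from $\tilde C$, so the theorem certifies no accuracy below a constant multiple of $Lr/\delta$. It also leaves open how much progress one bit can make, and whether a sign is the best use of that bit. Our contributions are the following.

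1. **No floor.** With a geometric step size and no other change, *FeedSign* reaches every accuracy. The bound is explicit and independent of the model dimension.
2. **The exact exponent of seed-sign voting.** This schedule attains the exponent $\frac2\pi(1-2p)^2\delta/(Lr)$. We prove a matching lower bound for every rule that turns votes on fresh seeds into a model. It covers momentum, averaging, restarts and preconditioned updates.
3. **The exact exponent of one bit.** The optimum over all one-bit protocols is $2c_p\delta/(Lr)$. It exceeds the seed-sign exponent by a factor between $\pi/2$ and $\pi\ln2$, and we give a protocol that attains it.

The paper is theoretical and reports no experiments.

## 2. Related Works

### 2.1. Seed-based Federated Optimization

Malladi et al. (2023) showed that the effective rank can replace the dimension in the analysis of ZO fine-tuning. Zelikman et al. (2023), Qin et al. (2023) and Li et al. (2024) communicate seeds and scalars, and Egger et al. (2025) add robust aggregation. For strongly convex losses, CORE (Yue et al., 2023) has exponent $\frac3{16}\delta/(Lr)$ per transmitted real number, in our notation. Recent work proves linear ZO convergence under the PL inequality and a trace-norm condition (arXiv:2612.06907), and lower bounds for finding stationary points under a trace condition (Peng et al., 2026). We know of no earlier determination of the optimal exponent per bit on this function class.

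### 2.2. Optimization from Signs and Comparisons

Jamieson et al. (2012) and Saha et al. (2021) obtain dimension-dependent rates for convex optimization from noisy comparisons. The latter use signs along random directions with step sizes that decrease in phases. Geometric step sizes are classical (Goffin, 1977).

Selecting the best of several random directions is the principle of evolution strategies. Squared means of Gaussian order statistics appear there as progress rates on the sphere function (Beyer, 2001). That literature also contains lower bounds for step-size rules (Jebalia et al., 2008), counting bounds (Teytaud and Gelly, 2006), and trace-dependent rates on quadratics (Morinaga et al., 2021). Our upper bounds hold on a nonconvex class with reversed votes, and our lower bounds allow arbitrary use of the history.

### 2.3. Coding and Communication Limits

Tsitsiklis and Luo (1987) introduced volume lower bounds for the communication cost of optimization. Lin et al. (2022) found sharp contraction factors for quantized gradient descent in terms of bits per coordinate. Our tournament applies the greedy encoder of sparse regression codes (Venkataramanan et al., 2014) to a gradient that changes after each selection. The proofs also use the exponential drift method (Hajek, 1982) and backtracking under noise (Feige et al., 1994).

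## 3. From an Error Floor to Exact Exponents

### 3.1. Algorithm Design

Let $\mathcal L:\mathbb R^d\to\mathbb R$ be the global loss, differentiable with minimum $\mathcal L^*$. Write $G(w)=\mathcal L(w)-\mathcal L^*$, and suppose that $G(w_0)\le\Delta$. With the constants of Section 3.2, put

$$
\kappa=\frac L\delta,\qquad m=\frac{Lr}{\delta},\qquad c_p=\ln2+p\ln p+(1-p)\ln(1-p).
$$

As in the analysis of Cai et al., a pair of forward passes is treated as a directional derivative.

**Definition 3.1 (One-bit Protocol).** In each step the protocol specifies an *intended bit*. This bit may depend on the loss, the shared randomness and the earlier broadcasts. A possibly reversed copy $s_t\in\{\pm1\}$ is broadcast. The output is a function of $w_0$, the shared randomness and the broadcast bits.

**Definition 3.2 (Seed-sign Protocol).** A seed-sign protocol is a one-bit protocol of the following form. In step $t$ it chooses a point $x_t$ as any function of the earlier seeds and broadcasts. A fresh seed $z_t\sim\mathcal N(0,I_d)$ is then drawn, and the intended bit is $\operatorname{Sign}(z_t^\top\nabla\mathcal L(x_t))$.

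Algorithm 1 has two variants. The first is *FeedSign* with a step-size schedule. The second spends $b$ steps announcing the best of $N$ seeds, using a binary code with $N$ words of length $b$.

> **Algorithm 1.** *Input:* $w_0$, an alignment level $a>0$, a slack $\zeta>0$.
>
> Set $\rho=\dfrac{a^2}{2m(1+2\zeta)}$ and $R_t=(1-\rho)^t\sqrt{2\Delta/\delta}$. In round $t=0,1,\dots$:
>
> 1. Draw shared $z_1,\dots,z_N\sim\mathcal N(0,I_d)$, independent of each other and of the past.
> 2. Choose a direction $y_t$.
>    - ***FeedSign*** ($N=1$, one step): vote on $\operatorname{Sign}(z_1^\top\nabla\mathcal L(w_t))$, receive $s$, and set $y_t=sz_1$.
>    - ***Tournament*** ($b$ steps): send the codeword of $\arg\max_i z_i^\top\nabla\mathcal L(w_t)$, decode to the index $j$ of a nearest codeword, and set $y_t=z_j$.
> 3. Update $w_{t+1}=w_t-\eta_ty_t$ with $\eta_t=aR_t/m$.

### 3.2. Convergence Analysis

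Throughout, $r\ge1$ and $L\ge\delta>0$.

**Assumption 3.3 (Smoothness and Effective Rank).** For each $w$ there is a matrix $0\preceq H(w)\preceq LI$ with $\operatorname{tr}H(w)\le Lr$ such that, for all $v$,

$$
\mathcal L(w+v)\le\mathcal L(w)+\nabla\mathcal L(w)^\top v+\tfrac12v^\top H(w)v .
$$

Cai et al. state a Hessian bound on a ball and apply it to Gaussian steps, which are unbounded. We assume directly the inequality that this argument needs. It implies $\|\nabla\mathcal L(w)\|^2\le2LG(w)$.

**Assumption 3.4 (PL Inequality).** For all $w$, $\|\nabla\mathcal L(w)\|^2\ge2\delta G(w)$.

**Assumption 3.5 (Sign-Reversing Probability).** Given the past, the current seeds and the intended bit, the broadcast is reversed with probability at most $p<1/2$.

As in the proof of Cai et al., $p$ refers to the aggregated bit. The actual reversal probabilities may be chosen adversarially in $[0,p]$. Their separate variance and dissimilarity bounds are not needed here.

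The following lemma covers both variants of Algorithm 1.

**Lemma 3.6 (Dimension-free Tracking Lemma).** Let Assumptions 3.3 and 3.4 hold. In Algorithm 1, let $y_t\in\{\pm z_1,\dots,\pm z_N\}$ be selected in any way such that

$$
\mathbb E\big[y_t^\top\nabla\mathcal L(w_t)\mid\text{earlier rounds}\big]\ge a\|\nabla\mathcal L(w_t)\|. \tag{1}
$$

Put $\omega=\zeta/(1+2\zeta)$ and $\Lambda=\zeta\omega r\sqrt\kappa/(32N)$. Suppose that $a^2\le\min\{N,m\}$, $r\omega^2\ge128\ln N$ and $\Lambda\ge2$. Then for every $n\ge1$,

$$
\mathbb E\,G(w_n)\le(1+\zeta)^2\Delta\left[\exp\Big(-\frac{a^2n}{(1+2\zeta)m}\Big)+9ne^{-\Lambda}\right]. \tag{2}
$$

Moreover, with probability at least $1-3ne^{-\Lambda}$,

$$
G(w_t)\le(1+\zeta)^2\Delta\exp\Big(-\frac{a^2t}{(1+2\zeta)m}\Big)\quad\text{for all }t\le n. \tag{3}
$$

An *instance* consists of a loss and a reversal mechanism that satisfy Assumptions 3.3–3.5 and $G(w_0)\le\Delta$. The next two results bound what any protocol can achieve. Let $k=\lfloor m\rfloor$.

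**Proposition 3.7 (Seed-sign Lower Bound).** Fix $T$. Every $T$-step seed-sign protocol has an instance on which its output $\hat w$ satisfies

$$
\mathbb E\,G(\hat w)\ge(1-o_d(1))\Big(1-\frac{2(1-2p)^2}{\pi k}\Big)^T\Delta .
$$

Here $o_d(1)\to0$ as $d\to\infty$, uniformly over protocols.

**Proposition 3.8 (One-bit Lower Bound).** If $d\ge k$, every $T$-step one-bit protocol has an instance on which

$$
\mathbb E\,G(\hat w)\ge(5k)^{-1/k}e^{-2c_pT/k}\Delta .
$$

Let $T_{\rm sign}(\epsilon)$ be the least $T$ such that, in every dimension, some $T$-step seed-sign protocol has $\mathbb E\,G(\hat w)\le\epsilon$ on all instances. Define $T_{\rm bit}(\epsilon)$ in the same way for one-bit protocols.

**Theorem 3.9 (Exact Convergence Exponents).** Fix $p\in[0,1/2)$ and let $0<\epsilon\le\Delta/2$. As $r\to\infty$, uniformly in $\kappa\ge1$,

$$
\begin{aligned}
(\textbf{Seed-sign})\quad&T_{\rm sign}(\epsilon)=\frac{1+o(1)}{A_{\rm sign}}\ln\frac\Delta\epsilon,&&A_{\rm sign}=\frac2\pi(1-2p)^2\frac{\delta}{Lr};\\
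(\textbf{One-bit})\quad&T_{\rm bit}(\epsilon)=\frac{1+o(1)}{A_{\rm bit}}\ln\frac\Delta\epsilon,&&A_{\rm bit}=2c_p\frac{\delta}{Lr}.
\end{aligned}
$$

The first line holds whenever $\ln(\Delta/\epsilon)=o(r\sqrt\kappa)$. In that range the two variants of Algorithm 1 attain the two lines. The second line holds uniformly over all $\epsilon\le\Delta/2$, and the tournament with checkpoints (Appendix A.4) attains it for the smaller values of $\epsilon$.

**Remark 3.10. No Floor at Any Rank.** *FeedSign* satisfies (1) with $a=\sqrt{2/\pi}(1-2p)$. Since $N=1$, the condition $r\omega^2\ge128\ln N$ is vacuous. For any fixed $r$ and $\kappa$, taking $\zeta=\sqrt n$ in (2) gives $\mathbb E\,G(w_n)\le\Delta e^{-\Omega(\sqrt n)}\to0$. At a fixed confidence level, (3) keeps the exponent $(1-o(1))A_{\rm sign}$ as long as $\ln\ln(\Delta/\epsilon)=o(r\sqrt\kappa)$.

**Remark 3.11. Rate Comparison.** The ratio $A_{\rm bit}/A_{\rm sign}=\pi c_p/(1-2p)^2$ decreases from $\pi\ln2\approx2.18$ at $p=0$ to $\pi/2$ as $p\to1/2$. Scheduled *FeedSign* is thus within a factor $\pi\ln 2$ of every one-bit protocol. For comparison, the standard descent bound for one seed with an exact real-valued slope gives exponent $\delta/(L(r+2))$. One reliable bit that selects among seeds gives $2\ln2\cdot\delta/(Lr)\approx1.39\,\delta/(Lr)$.

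**Remark 3.12. Sign Tests Suffice for the Tournament.** Seed $i$ beats seed $j$ when $(z_i-z_j)^\top\nabla\mathcal L(w_t)>0$. Under Assumption 3.8 of Cai et al., a client's test of this sign errs with probability at most some $p_e<1/2$. Let each of $K$ clients run $N-1$ comparisons, repeating each one $O(\ln(KN/\beta)/(1-2p_e)^2)$ times on fresh batches. By Hoeffding's inequality, all honest clients find the winner with probability at least $1-\beta$. They then vote its codeword, and $p$ accounts only for the overturning of a unanimous honest vote. The proof allows this extra failure probability. The number of forward passes per step does not depend on $d$, $r$, $\kappa$ or $\epsilon$, but it is exponential in the block length $b$. The checkpoints used for very small $\epsilon$ need more than signs, since they test a gradient norm.

## 4. Discussions

**Votes that Degrade near a Tie.** In practice the reversal probability approaches $1/2$ as the slope approaches zero, and a uniform $p$ then gives no guarantee. Our results cover this case. Put $\xi=z^\top\nabla\mathcal L/\|\nabla\mathcal L\|$. Suppose the vote has conditional mean $\psi(\xi)$, where $\psi:\mathbb R\to[-1,1]$ is odd and continuous outside a finite set. Let

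$$
a=\mathbb E[\xi\psi(\xi)]>0,\qquad\xi\sim\mathcal N(0,1).
$$

Then (1) holds, and Appendix A.2 proves Proposition 3.7 with $a^2$ in place of $2(1-2p)^2/\pi$. The exact seed-sign exponent is therefore $a^2\delta/(Lr)$. For one client whose normalized slope carries independent $\mathcal N(0,\nu^2)$ noise, $a^2=2/(\pi(1+\nu^2))$.

**Many Clients in Place of Many Passes.** Suppose the clients err independently with probability at most $p_e<1/2$, and the broadcast is reliable. Assign one group of clients to each pair of seeds. If $K$ is large in terms of $N$, $\beta$ and $p_e$, one vote per group identifies the winner with probability $1-\beta$. The PS then broadcasts its codeword. As $K$ and $r$ grow, this approaches the optimal exponent $2\ln2\cdot\delta/(Lr)$ with at most one sign test and one uploaded bit per client and step.

**Model Storage.** For $p=0$, the broadcast bits are a description of the fine-tuned model relative to $w_0$. Theorem 3.9 shows that the optimal worst-case length of this description is $(1+o(1))\frac{Lr}{2\delta}\log_2\frac\Delta\epsilon$ bits. The decoder does not need to know which directions carry the curvature.

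## 5. Conclusion

The error floor in the *FeedSign* theorem can be removed by a step-size schedule. With that schedule the method has the optimal exponent among seed-sign protocols. Using the bit to select among seeds improves the exponent by a constant factor, and no one-bit protocol improves it further.

## A. Proofs

### A.1. Proof of Lemma 3.6

Put $\alpha=a^2/m\le1$, $f_t=\sqrt{2G(w_t)/\delta}$ and $X_t=f_t/R_t$. Then $X_0\le1$ and $\rho\le1/2$. We show that $X_t$ is unlikely to cross the interval $[1,1+\zeta]$.

**One round.** Condition on the earlier rounds. Write

$$
g=\nabla\mathcal L(w_t),\qquad \xi=\frac{y_t^\top g}{\|g\|},\qquad Q=\frac{y_t^\top H(w_t)y_t}{Lr}.
$$

If $g=0$, all terms containing $\xi$ below are absent. Assumption 3.3 gives

$$
f_{t+1}^2\le f_t^2-2\eta_t\frac{\|g\|}{\delta}\xi+\eta_t^2mQ. \tag{4}
$$

Let $\bar f=\max\{f_t,R_t\}$ and $v=\|g\|/(\delta\bar f)$. Since $\delta f_t\le\|g\|\le\sqrt{L\delta}\,f_t$, we have $v\le\sqrt\kappa$ always, and $v\ge1$ when $X_t\ge1$. Insert (4) into $f_{t+1}\le(f_{t+1}^2+\bar f^2)/(2\bar f)$ and divide by $R_t$:

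$$
(1-\rho)X_{t+1}\le\max\{X_t,1\}-\frac amv\xi+\frac\alpha2Q .
$$

Note that $\rho(1+\zeta)=\alpha(1-\omega)/2$. Hence, when $X_t\le1+\zeta$,

$$
(1-\rho)\big(X_{t+1}-\max\{X_t,1\}\big)\le D:=\frac{\alpha(1-\omega)}2-\frac amv\xi+\frac\alpha2Q. \tag{5}
$$

**The curvature term.** The eigenvalues of $H(w_t)/(Lr)$ lie in $[0,1/r]$ and sum to at most $1$. Let $q_0=\omega r/16$. Bound $e^{q_0Q}$ by the sum of its values over the $N$ seeds, and use $-\frac12\ln(1-2x)\le x+2x^2$ on $[0,1/4]$. This gives

$$
\ln\mathbb Ee^{q_0Q}\le\ln N+q_0+2q_0^2/r\le q_0(1+\omega/4).
$$

By Jensen's inequality,

$$
\mathbb EQ\le1+\omega/4,\qquad\ln\mathbb Ee^{qQ}\le q(1+\omega/4)\quad(0\le q\le q_0). \tag{6}
$$

**The slope term.** We have $e^x\le1+x+2(\cosh x-1)$ for all $x$. Also $|\xi|$ is the absolute value of one of $N$ standard normal variables. For $0\le u\le1/2$, condition (1) therefore gives

$$
\mathbb Ee^{-2u\xi}\le1-2ua+2N(e^{2u^2}-1)\le\exp(-2ua+6Nu^2). \tag{7}
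$$

**The drift.** Take $\lambda=\omega m/(16N\sqrt\kappa)$ and $u=\lambda av/m$. Since $a^2\le N$, we have $u\le1/2$ and $\lambda\alpha\le\omega/16\le q_0$. Moreover, $ua=\lambda\alpha v$ and $3Nu^2\le\frac{3\omega}{16}\lambda\alpha v$. The Cauchy–Schwarz inequality with (6) and (7) yields

$$
\ln\mathbb Ee^{\lambda D}\le\lambda\alpha\Big[1-\frac{3\omega}8-\Big(1-\frac{3\omega}{16}\Big)v\Big].
$$

Thus $\mathbb Ee^{\lambda D}\le1$ when $X_t\ge1$, and $\mathbb Ee^{\lambda D}\le2$ in every case.

**Stopping.** Let $\lambda'=(1-\rho)\lambda$, so that $\lambda'\zeta\ge\Lambda$. Let $Z_t=e^{\lambda'(X_t-1)}$, and let $\sigma$ be the first $t$ with $X_t>1+\zeta$. On $\{t<\sigma\}$, (5) shows that the conditional mean of $Z_{t+1}$ is at most $Z_t+2$. Hence $\mathbb EZ_{n\wedge\sigma}\le3n$, and

$$
\mathbb P(\sigma\le n)\le3ne^{-\Lambda}.
$$

On $\{\sigma>n\}$ we have $G(w_t)\le(1+\zeta)^2\Delta e^{-2\rho t}$ for all $t\le n$. This proves (3).

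It remains to bound the contribution of $\{\sigma\le n\}$. The function $x^2e^{-\lambda'x}$ decreases for $x\ge2/\lambda'$, and $2/\lambda'\le\zeta$. So $X_\sigma^2\le(1+\zeta)^2e^{-\Lambda}Z_\sigma$, and

$$
\mathbb E[f_\sigma^2;\sigma\le n]\le3n(1+\zeta)^2e^{-\Lambda}R_0^2 .
$$

By (1), (4) and (6), the conditional expected increase of $f_t^2$ after time $\sigma$ is at most

$$
\frac98\sum_{t\ge0}\alpha R_t^2=\frac{9\alpha R_0^2}{8\rho(2-\rho)}\le2(1+\zeta)^2R_0^2 .
$$

Therefore $\mathbb E[f_n^2;\sigma\le n]\le9n(1+\zeta)^2e^{-\Lambda}R_0^2$. Since $\delta R_0^2/2=\Delta$, this proves (2). ∎

### A.2. Proof of Proposition 3.7

We treat a general vote profile $\psi$ as in Section 4. The proposition is the case $\psi=(1-2p)\operatorname{Sign}$. The idea is to condition on the entire string of votes. The decisions of the protocol then become deterministic, while each seed still has a simple law given the earlier ones.

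**The instance.** Translate so that $w_0=0$, and fix $\theta\in\mathbb R^k$ with $\frac\delta2\|\theta\|^2=\Delta$. Let $\Gamma$ be a $k\times d$ matrix of independent standard normal entries, independent of the seeds. Put

$$
B=(\Gamma\Gamma^\top/d)^{-1/2},\qquad P=B\Gamma/\sqrt d,\qquad\mathcal L(w)=\frac\delta2\|Pw-\theta\|^2 .
$$

The rows of $P$ are orthonormal, so Assumptions 3.3 and 3.4 hold with $H=\delta P^\top P$. It suffices to bound the gap on average over $\Gamma$. We may fix any randomness of the protocol other than the seeds. The vote in step $t$ has conditional mean $\psi(\xi_t)$, where

$$
\xi_t=\Big\langle Pz_t,\frac{Px_t-\theta}{\|Px_t-\theta\|}\Big\rangle .
$$

Given the seeds and a string $s\in\{\pm1\}^T$, the points $x_0,\dots,x_{T-1}$ and the output $x_T$ are deterministic. Thus

$$
\mathbb E[G(\hat w)\mid\text{seeds}]=\frac\delta2\sum_s2^{-T}\,\mathbb E_\Gamma\Big[\|Px_T-\theta\|^2\prod_{t<T}\big(1+s_t\psi(\xi_t)\big)\Big]. \tag{8}
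$$

Fix $s$. Let $V_t=\operatorname{span}(x_0,z_0,\dots,z_{t-1},x_t)$, and let $u_t$ be the unit vector along the component of $z_t$ orthogonal to $V_t$. The seed $z_t$ is independent of $V_t$, and $\dim V_t\le2T$. So with probability $1-o_d(1)$, uniformly over protocols,

$$
\|z_t/\sqrt d-u_t\|\le d^{-1/4}\quad\text{for all }t<T. \tag{9}
$$

Fix seeds that satisfy (9). From now on only $\Gamma$ is random.

**An exact inequality in the limiting model.** Define

$$
e(x)=\frac{\Gamma x}{\sqrt d}-\theta,\qquad\xi_t^\circ=\Big\langle\Gamma u_t,\frac{e(x_t)}{\|e(x_t)\|}\Big\rangle,\qquad W^\circ=\prod_{t<T}\big(1+s_t\psi(\xi_t^\circ)\big).
$$

Apply Gram–Schmidt to $x_0,z_0,x_1,z_1,\dots,x_T$, omitting zero vectors. Let $\gamma_1,\gamma_2,\dots$ be the images of the resulting basis under $\Gamma$. They are independent $\mathcal N(0,I_k)$ vectors, and $T$ of them are the vectors $\Gamma u_t$. The vector $e(x_t)$ is determined by those that precede $\Gamma u_t$.

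Because $\psi$ is odd, the $t$-th factor of $W^\circ$ has mean one given the vectors that precede $\Gamma u_t$. Hence $W^\circ$ is a probability density. Under this density, the law of $\gamma_j$ given its predecessors is as follows.

- If $\gamma_j=\Gamma u_t$, it is the Gaussian law tilted by $1+s_t\psi(\xi_t^\circ)$. Its mean is $s_ta\,e(x_t)/\|e(x_t)\|$. Its mean squared norm is still $k$, again because $\psi$ is odd.
- Otherwise it is $\mathcal N(0,I_k)$.

We have $e(x_T)=-\theta+\sum_jh_j\gamma_j$ with deterministic coefficients $h_j$. Let $S_j=-\theta+\sum_{i\le j}h_i\gamma_i$, and let $\mu_j$ be the conditional mean of $\gamma_j$. Under $W^\circ$,

$$
\mathbb E\big[\|S_j\|^2\mid\gamma_{<j}\big]=\|S_{j-1}\|^2+2h_j\langle S_{j-1},\mu_j\rangle+h_j^2k\ge\Big(1-\frac{\|\mu_j\|^2}k\Big)\|S_{j-1}\|^2 .
$$

Here $\|\mu_j\|=a$ for $T$ indices, and $\mu_j=0$ for the others. Therefore

$$
\mathbb E\big[\|e(x_T)\|^2W^\circ\big]\ge(1-a^2/k)^T\|\theta\|^2. \tag{10}
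$$

**Passing to finite $d$.** For deterministic $x$, the vector $e(x)$ is Gaussian with mean $-\theta$ and isotropic covariance. Uniformly in $x$,

$$
\mathbb E\|e(x)\|^4\le3\big(\mathbb E\|e(x)\|^2\big)^2,\qquad\mathbb P\big(\|e(x)\|^2\le\tau\,\mathbb E\|e(x)\|^2\big)=O(\sqrt{k\tau}). \tag{11}
$$

For the second bound, consider the coordinate along $\theta$. It is a scalar Gaussian whose second moment is at least $\mathbb E\|e(x)\|^2/k$.

All limits below are as $d\to\infty$, uniformly over protocols and over seeds satisfying (9). We have $B\to I$ in probability, and $\mathbb E\|\Gamma x\|^2/d\le\mathbb E\|e(x)\|^2$. By (11),

$$
\frac{\|Px-\theta-e(x)\|}{\|e(x)\|}\le\|B-I\|\,\frac{\|\Gamma x\|/\sqrt d}{\|e(x)\|}\to0
$$

in probability, uniformly in $x$. By (9), $Pz_t-\Gamma u_t\to0$ in probability, and hence $\xi_t-\xi_t^\circ\to0$. Each $\xi_t^\circ$ is standard normal, so $\psi(\xi_t)-\psi(\xi_t^\circ)\to0$ in probability as well. Set

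$$
Y=\|e(x_T)\|^2,\qquad W=\min\Big\{1,\frac{\|Px_T-\theta\|^2}{Y}\Big\}\prod_{t<T}\big(1+s_t\psi(\xi_t)\big).
$$

Both $W$ and $W^\circ$ lie in $[0,2^T]$, so $\mathbb E(W-W^\circ)^2\to0$. By Cauchy–Schwarz and (11),

$$
\mathbb E[YW]\ge\mathbb E[YW^\circ]-o_d(1)\,\mathbb EY .
$$

For a small $\tau>0$ that depends only on $k$ and $T$, (11) also gives

$$
\mathbb E[YW^\circ]\ge\tau\,\mathbb EY\,\big(1-2^T\mathbb P(Y\le\tau\mathbb EY)\big)\ge\tfrac\tau2\,\mathbb EY .
$$

Thus $\mathbb E[YW]\ge(1-o_d(1))\mathbb E[YW^\circ]$. The expectation indexed by $s$ in (8) is at least $\mathbb E[YW]$. Applying (10), and averaging over the seeds and $s$, completes the proof. ∎

### A.3. Proof of Proposition 3.8

Take $w_0=0$ and $\mathcal L(w)=\frac\delta2\|w_{1:k}-\theta\|^2$, where $\theta$ is uniform in the ball of radius $R_0=\sqrt{2\Delta/\delta}$ in $\mathbb R^k$. Reverse the bits independently with probability $p$, and condition on the shared randomness.

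Given the earlier bits, $s_t$ has entropy at most $\ln2$. Given $\theta$ as well, it has entropy at least $\ln2-c_p$. By the chain rule, $I(\theta;s_0,\dots,s_{T-1})\le c_pT$.

Let $\mathcal V_k$ be the volume of the unit ball. Gaussians maximize differential entropy at a given second moment, so

$$
\ln(\mathcal V_kR_0^k)-c_pT\le\frac k2\ln\Big(\frac{2\pi e}k\,\mathbb E\|\hat w_{1:k}-\theta\|^2\Big).
$$

Stirling's bound gives $\frac k{2\pi e}\mathcal V_k^{2/k}\ge(\pi ke^{1/(3k)})^{-1/k}\ge(5k)^{-1/k}$. Rearranging proves the claim on average over $\theta$, and hence for some $\theta$. ∎

### A.4. Proof of Theorem 3.9

Write $\ell=\ln(\Delta/\epsilon)\ge\ln2$. Note that $m\ge r\to\infty$ and $r\sqrt\kappa\ge\sqrt m$.

**Lower bounds.** Proposition 3.7, with $d\to\infty$, and Proposition 3.8 give

$$
T_{\rm sign}\ge\frac{\ell}{-\ln\big(1-2(1-2p)^2/(\pi k)\big)},\qquad T_{\rm bit}\ge\frac{k\ell-\ln(5k)}{2c_p}.
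$$

These are $(1-o(1))\ell/A_{\rm sign}$ and $(1-o(1))\ell/A_{\rm bit}$, uniformly in $\ell\ge\ln2$.

For the upper bounds we fix $\zeta\in(0,1/4)$, let $r\to\infty$, and finally let $\zeta\to0$.

**Number of rounds.** Suppose that $\ell=o(r\sqrt\kappa)$, and that (1) holds with $a$ and $N$ depending only on $\zeta$ and $p$. For large $r$, Lemma 3.6 applies. Take

$$
n=\big\lceil(1+2\zeta)(\ell+3\zeta)\,m/a^2\big\rceil. \tag{12}
$$

The first term of (2) is then at most $e^{-\zeta}\epsilon$. The second is $o(\epsilon)$, because $\Lambda$ is a fixed multiple of $r\sqrt\kappa$ while $\ell+\ln n=o(r\sqrt\kappa)$. Hence $\mathbb E\,G(w_n)\le\epsilon$.

**FeedSign.** Let $g=\nabla\mathcal L(w_t)$. Given the past and $z_1$, Assumption 3.5 gives $\mathbb E[s\,z_1^\top g]\ge(1-2p)|z_1^\top g|$. So (1) holds with $a=\sqrt{2/\pi}(1-2p)$, and (12) equals $(1+O(\zeta))\ell/A_{\rm sign}$.

**Tournament.** We use Shannon's theorem for the binary symmetric channel in the following form, which random linear codes satisfy (Gallager, 1968). For every $\beta>0$ and all large $b$, there is a code of length $b$ with $N=\lfloor e^{(1-\zeta)c_pb}\rfloor$ words that has this property. Whichever word is sent through independent reversals of probability $p$, it is the unique nearest codeword to the received string with probability at least $1-\beta$.

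The same guarantee holds under Assumption 3.5. The sent word is strictly nearer than a competitor exactly when fewer than half of the positions where they differ are reversed. Removing reversals preserves this event. Reversals of conditional probability $p_t\le p$ can be realized as $\mathbf 1\{U_t\le p_t\}$ with independent uniform variables $U_t$. They then form a subset of the independent reversals $\mathbf 1\{U_t\le p\}$.

Allowing also for the local errors of Remark 3.12, $y_t$ is the winning seed except with probability $2\beta$. For $g\ne0$, let $\chi_i=z_i^\top g/\|g\|$. These are independent standard normal variables. By Cauchy–Schwarz and the standard asymptotics of Gaussian maxima,

$$
\frac{\mathbb E[y_t^\top g]}{\|g\|}\ge\mathbb E\max_i\chi_i-2\sqrt{2\beta\,\mathbb E\max_i\chi_i^2}=\big(1-2\sqrt{2\beta}-o_b(1)\big)\sqrt{2\ln N}.
$$

Choose $\beta$ small and then $b$ large, depending only on $\zeta$ and $p$. Then (1) holds with $a^2=2(1-2\zeta)c_pb$. By (12), the number of steps is $bn=(1+O(\zeta))\ell/A_{\rm bit}$.

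**Checkpoints.** The preceding argument covers $\ell\le(\ln m)^3$. Now let $\ell>(\ln m)^3$, and keep the same $a$, $b$ and $N$. Put $\ell_0=(\ln m)^2$ and $\Delta_i=\Delta e^{-i\ell_0}$.

The protocol keeps a stack of models $w^{(0)}=w_0,w^{(1)},\dots$. Entry $0$ is *valid* by definition and is never removed. Entry $i\ge1$ is valid if $\|\nabla\mathcal L(w^{(i)})\|^2\le2\delta\Delta_i$. By Assumption 3.4, a valid entry $i$ has gap at most $\Delta_i$. Each epoch proceeds as follows.

1. Send the bit "all entries are valid" $\lceil m\rceil$ times, and decode it by majority.
2. If the answer is no, remove the top entry unless it is entry $0$.
3. If the answer is yes and the top entry has index $i$, run the tournament from it with $\Delta_i$ in place of $\Delta$. Use $n_0=\lceil(1+2\zeta)(\ell_0+\ln\kappa+2\zeta)m/a^2\rceil$ rounds, and push the result.

Suppose all entries are valid. By (3), except with probability $3n_0e^{-\Lambda}$, step 3 produces a gap of at most $\Delta_{i+1}/\kappa$. The new entry is then valid, because $\|\nabla\mathcal L\|^2\le2LG$.

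Call an epoch *bad* if its answer is decoded wrongly, or if it pushes an invalid entry onto a fully valid stack. By Hoeffding's inequality and the bound above, an epoch is bad with conditional probability at most $e^{-c\sqrt m}$, where $c=c(\zeta,p)>0$ and $r$ is large.

Let $\Psi$ be the last index of the longest valid prefix of the stack, minus the number of entries above that prefix. A bad epoch lowers $\Psi$ by at most one. Every other epoch raises it by one.

Put $I=\lceil\ell/\ell_0\rceil+1$ and run $J=\lceil(1+2\zeta)I\rceil\le2I$ epochs. Output entry $I$ if it exists, and $w_0$ otherwise. If at most $\zeta I$ epochs are bad, then $\Psi\ge I$. The output is then valid, with gap at most $\Delta_I\le\epsilon/2$. The complementary event $F$ satisfies

$$
\mathbb P(F)\le2^Je^{-c\zeta I\sqrt m}.
$$

We finally bound the gap on $F$. Assumption 3.3 and $G\ge0$ imply $|y^\top\nabla\mathcal L(w)|^2\le2G(w)\,y^\top H(w)y$. In the notation of Appendix A.1, each update therefore raises $f$ by at most $\eta_t\sqrt{mQ}\le R_0\sqrt Q$, where $R_0=\sqrt{2\Delta/\delta}$ and $\mathbb EQ^2\le3N$. The output is reached from $w_0$ by a subset of at most $Jn_0$ updates. The Minkowski and Cauchy–Schwarz inequalities give

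$$
\mathbb E[G(\hat w);F]\le\Delta\big(1+Jn_0(3N)^{1/4}\big)^2\sqrt{\mathbb P(F)}\le\Delta e^{-c\zeta I\sqrt m/4}\le\epsilon/2
$$

for large $r$, uniformly in $\ell$. Here we used that $n_0$ is polynomial in $m$, and that $\ell_0=o(\sqrt m)$.

The protocol uses at most $J(\lceil m\rceil+bn_0)$ steps. Since $\ln\kappa=o(\ell_0)$ and $\ell/\ell_0\to\infty$, this is $(1+O(\zeta))\ell/A_{\rm bit}$. ∎

## B. Future Research Directions

**Reused directions.** Consider protocols that make one sign test per step but choose its direction freely. For $\ln(\Delta/\epsilon)=o(r\sqrt\kappa)$, their optimal exponent lies between $A_{\rm sign}$ and $A_{\rm bit}$. We do not determine it.

**Small rank and unknown constants.** The constants in Theorem 3.9 are sharp only as $r\to\infty$, and the schedules use $\Delta$, $\delta$, $Lr$ and $p$. The exact exponent at bounded $r$ remains open, as does attaining these exponents without knowing the parameters.
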